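# Which Likelihood-Ratio Corrections Preserve Policy Improvement? A Complete Classification for Reinforcement Learning with Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy methods for reinforcement learning with verifiable rewards (RLVR) weight each token's gradient by a function of the likelihood ratios along the response. We determine all positive continuous weights for which the policy improvement theorem remains true. Up to an arbitrary positive factor depending on past ratios, they are exactly the gradients of *switched traces*: likelihood ratios of a generator that follows the new policy and may hand over to the rollout policy at fixed block boundaries. Every other weight can lower the expected reward inside an arbitrarily small trust region. In particular, no bounded weight that depends on the future preserves improvement, and geometric traces are the only forward traces that do. The failure can be almost total. With exact gradients and binary rewards, one converged update with any clipped sliding window, or with the unclipped $N$-step trace, can take the success probability from nearly one to nearly zero. Geometric traces avoid this failure, admit horizon-free variance bounds, and converge globally.

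## 1 Introduction

RLVR takes several gradient steps on each batch of rollouts, so the trained policy $\pi$ drifts away from the rollout policy $\mu$. Let $\rho_t=\pi(y_t|s_t)/\mu(y_t|s_t)$ be the ratio at token $t$, and let $A$ be the centered reward. Apart from their trust-region masks, many current methods follow an update of the form
$$
\mathbb E_{y\sim\mu}\Big[A(y)\sum_{t=1}^T w_t(\rho_1,\dots,\rho_T)\,\nabla\rho_t\Big]. \tag{1}
$$
They differ in the weight $w_t$. PPO and GRPO use $w_t=1$ [2, 3]. Other methods use past ratios [7, 8], future ratios [1, 6], or the whole sequence [5].

Yoon et al. [1] observe that the exact performance difference weights token $t$ by the full forward trace $\prod_{j>t}\rho_j$. Their algorithm, NFPO, keeps the next $N-1$ factors and clips the product. They prove an improvement bound with penalty $2(T-N)(T-N+1)\delta^2$, where $\delta$ is the total-variation radius. At their setting $T=8000$, $N=4$, $\delta=0.2$, this penalty exceeds $10^6$, so the bound cannot tell us which corrections to trust.

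Both endpoints of their family have a much stronger guarantee. If every prefix moves in the direction that its own update favors, the policy improves, whatever the horizon and the size of the move. This is the policy improvement theorem [9], applied to the values of $\mu$ when $N=1$ and to those of the current policy when $N=T$. Bias alone therefore does not destroy the guarantee. We ask which corrections keep it.

Our contributions are as follows.

- **Complete classification.** We find every positive continuous weight that preserves policy improvement, at every horizon (Theorem 1). We assume no product form, linearity, stationarity or underlying objective. Past ratios may be processed in any way, whereas a bounded weight cannot use the future at all.
- **A sound bridge from PPO to the full trace.** Among forward traces, only geometric ones qualify (Corollary 2). We bound their variance and prove global convergence (Theorem 2). The classification also shows where clipping can be placed without harm.
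- **Collapse at convergence.** For sliding windows, failure does not require an adversarial optimizer. The unique converged update can lose almost all of the reward (Theorem 3).

## 2 Preliminaries

Fix a prompt, a finite vocabulary $\mathcal V$ and a horizon $T$. A response $y\in\mathcal V^T$ has prefixes $s_t=y_{<t}$ and reward $R(y)\in[0,1]$. Write $\mathcal J(\pi)=\mathbb E_\pi[R]$, $V^\pi(s)=\mathbb E_\pi[R\mid s]$ and $A=R-\mathcal J(\mu)$. Rollout and trained policies have full support. The vector $(\rho_1,\dots,\rho_{t-1})$ is denoted by $\rho_{<t}$.

**Weighting rules.** A *rule* is a list of continuous functions $w_1,\dots,w_T:(0,\infty)^T\to(0,\infty)$. At a prefix $s$ of length $t-1$, it gives token $a$ the score
$$
Q^\pi(s,a)=\mathbb E_\mu[A\,w_t\mid s_t=s,\ y_t=a].
$$
Thus (1) equals $\sum_s\mu(s)\sum_aQ^\pi(s,a)\nabla\pi(a|s)$. We model token masks [4] as trust-region constraints, separate from the rule.

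**Ascent paths.** An *ascent path* is a piecewise $C^1$ path of policies that starts at $\mu$ and satisfies
$$
\langle\dot\pi(\cdot|s),\,Q^\pi(s,\cdot)\rangle\ge0\qquad\text{at every prefix }s. \tag{2}
$$
Tabular gradient and natural-gradient flows for (1) are examples, with any prefix-dependent learning rates. A path is *strict* if, on each smooth piece, every prefix is either at rest or satisfies (2) strictly.

**Definition.** A rule is *sound* if $\mathcal J(\pi)\ge\mathcal J(\mu)$ along every ascent path, for every $\mu$ and $R$.

**Converged updates.** A rule is a *forward trace* if each $w_t$ depends only on $\rho_{t+1},\dots,\rho_T$ and equals one when these ratios do. Given $\eta,\delta>0$, its *converged update* is the policy satisfying, at every prefix,
$$
\pi(\cdot|s)=\operatorname*{argmax}_{p:\ D_{\rm TV}(p,\mu(\cdot|s))\le\delta}\Big\{\eta\langle p,Q^\pi(s,\cdot)\rangle-D_{\rm KL}(p\,\|\,\mu(\cdot|s))\Big\}. \tag{3}
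$$
The scores at $s$ involve $\pi$ only at later prefixes. Backward induction and strict concavity therefore give a unique solution, which has full support.

## 3 Switched Traces

Split $\{1,\dots,T\}$ into consecutive blocks $B_1,\dots,B_L$, and put $W_i=\prod_{t\in B_i}\rho_t$. For each block, choose a $C^1$ function $c_i$ of the ratios *in that block*, with $0\le c_i\le W_i$. The associated **switched trace** is
$$
\Gamma_{L+1}=1,\qquad \Gamma_i=W_i+c_i\,(\Gamma_{i+1}-1). \tag{4}
$$
To interpret it, generate block $i$ from $\pi$. Then continue with $\pi$ with probability $c_i/W_i$, and otherwise finish the response with $\mu$. The likelihood ratio of this generator, from block $i$ onward, is $\Gamma_i$.

For one-token blocks, (4) is a critic-free form of Retrace [14]. Our main result is that this construction, together with its block version, exhausts all sound rules.

### 3.1 Theoretical Analysis

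**Theorem 1 (Classification).** *Let $|\mathcal V|\ge3$ and $\delta>0$. For any rule, the following are equivalent.*

1. *The rule is sound.*
2. *For every $\mu$ and $R$, we have $\mathcal J(\pi)\ge\mathcal J(\mu)$ along every strict ascent path that stays within $\delta$ of $\mu$ at every prefix, in both total variation and KL divergence.*
3. *There are a switched trace and positive continuous functions $m_t$ such that*
$$
w_t=m_t(\rho_{<t})\,\frac{\partial\Gamma_i}{\partial\rho_t}\qquad\text{for all }i\text{ and }t\in B_i. \tag{5}
$$

*In that case, the surrogate $\mathcal L(\pi)=\mathbb E_\mu[A\,\Gamma_1]$ is nondecreasing along every ascent path, and*
$$
\mathcal J(\pi)-\mathcal J(\mu)\ \ge\ \mathcal L(\pi)\ \ge\ 0. \tag{6}
$$

The proof is in Appendix B.1. Inequality (6) has no horizon-dependent penalty. The equivalence of the first two statements means that shrinking the trust region never repairs an unsound rule. The next three corollaries, also for $|\mathcal V|\ge3$, are proved in Appendix B.2.

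**Corollary 1 (Bounded weights cannot use the future).** *Suppose that, for each $t<T$, $w_t=o(\rho_{t+1})$ as $\rho_{t+1}\to\infty$ with the other ratios fixed. Then the rule is sound if and only if every $w_t$ depends only on $\rho_{<t}$.*

**Corollary 2 (Sound forward traces are geometric).** *A forward trace is sound if and only if there are $\lambda_t\in[0,1]$ with*
$$
w_T=1,\qquad w_t=1-\lambda_t+\lambda_t\,\rho_{t+1}w_{t+1}. \tag{7}
$$
*In particular, the $N$-step forward trace is sound only for $N=1$ and $N=T$.*

Choosing $\lambda_t\in\{0,1\}$ multiplies the ratios up to the end of the current block. Fixed blocks are therefore sound, although sliding windows are not. The table applies these results to existing weights, with masks and outlier filters omitted and $T\ge2$.

| Rule | $w_t$ | Sound |
|---|---|---|
| PPO, GRPO, DPPO [2, 3, 4] | $1$ | Yes |
| Prefix corrections [7, 8] | positive function of $\rho_{<t}$ | Yes |
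| Full forward trace | $\prod_{j>t}\rho_j$ | Yes |
| $N$-step trace, $1<N<T$ [1] | $\prod_{t<j<t+N}\rho_j$ | No |
| NFPO, $N\ge2$ [1] | clipped $N$-step trace | No |
| FIPO [6] | clipped, discounted future product | No |
| GSPO [5] | $(\prod_j\rho_j)^{1/T}/(T\rho_t)$ | No |
| Truncated sequence ratio | $\min\{\prod_j\rho_j,\,C\}/\rho_t$ | No |

**Why ascent is required at each prefix.** With arbitrary parameter sharing, gradient flow guarantees only that the sum of the left sides of (2), weighted by $\mu(s)$, is nonnegative. This weaker condition cannot distinguish among biased corrections.

**Corollary 3.** *The only rules that guarantee $\mathcal J(\pi)\ge\mathcal J(\mu)$ under the summed condition are the positive constant multiples of the exact policy gradient, $w_t=\prod_{j\ne t}\rho_j$.*

### 3.2 Toy Example: A Three-Token Problem

The first token chooses between a sure reward of $0.54$ and a side branch, which $\mu$ takes with probability $0.2$. In the side branch, the second token chooses between a sure reward of $0.6$ and a gamble. In the gamble, the third token chooses reward $0$ or $1$. The policy $\mu$ is uniform at both later choices, so $\mathcal J(\mu)=0.542$.

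Solving (3) with $\delta=0.2$ and $\eta\to\infty$ gives:

| Trace | Value assigned to the side branch | $\mathcal J(\pi)$ |
|---|---|---|
| $N=1$ | $0.550$ | $0.576$ |
| $N=2$ | $0.530$ | $\mathbf{0.540}$ |
| $N=3$ | $0.670$ | $0.592$ |
| Geometric, $\lambda=3/4$ | $0.614$ | $0.592$ |

When $N=2$, the second token moves toward the gamble because it sees that the third token has improved. The first token sees this move but not the improvement that justifies it. It therefore abandons the better branch.

### 3.3 Practical Implementation

Take one-token blocks and a $C^1$ function $c$ with $c(0^+)=0$ and $0\le c'\le1$. A sound rule is then computed in one backward pass:
$$
\Gamma_{T+1}=1,\qquad \Gamma_t=\rho_t+c(\rho_t)(\Gamma_{t+1}-1),\qquad w_t=1+c'(\rho_t)(\Gamma_{t+1}-1). \tag{8}
$$
The choice $c(\rho)=\lambda\rho$ gives the geometric trace with parameter $\lambda$. A saturating choice such as $c(\rho)=\lambda\tanh\rho$ is also allowed. Clipping thus belongs in the coefficient $c$, and the weight must use the derivative of that coefficient.

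**Theorem 2 (Variance and convergence).**

*(a) Suppose $\mathbb E_\mu[(\rho_j-1)^2\mid s_j]\le\chi$ and $\mathbb E_\mu[c(\rho_j)^2\mid s_j]\le\kappa<1$ at every prefix. Then (8) satisfies, at every horizon,*
$$
\operatorname{Var}_\mu(w_t\mid s_{t+1})\le c'(\rho_t)^2\,\frac{\chi}{1-\kappa}.
$$

*(b) For the geometric trace, the converged update never lowers $\mathcal J$, for any $\eta$ and $\delta$. Now take $\delta=1$, and let $\pi_{k+1}$ be the converged update of $\pi_k$. For any comparator $\pi^\star$ with sequence-level divergence $D=D_{\rm KL}(\pi^\star\|\pi_0)$,*
$$
\mathcal J(\pi^\star)-\mathcal J(\pi_K)\le\frac{D/\eta+(1-\lambda)T}{K}.
$$

*(c) If $D>0$, the choices $\eta=(2D/T)^{1/3}$ and $\lambda=e^{-\eta^2/4}$ make this bound at most $1.2\,D^{2/3}T^{1/3}/K$. The traces of all these updates have variance at most one.*

The proof is in Appendix B.3. At $\lambda=0$, part (b) is the usual bound for natural policy gradient [17]. The trace divides its horizon term by the mean lookahead $1/(1-\lambda)$. This compares upper bounds; we do not claim a lower bound for PPO.

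## 4 Collapse of Sliding-Window Traces

The paths that prove necessity in Theorem 1 are chosen adversarially, and their losses can be small. For sliding windows, both qualifications can be removed.

**Theorem 3 (Collapse).** *Let $N\ge2$, and consider a forward trace $w_t=F(\rho_{t+1},\dots,\rho_{t+N-1})$, with $\rho_j=1$ for $j>T$. Suppose that $F$ is either bounded and nonconstant, or the product of its arguments.*

*For all $\delta,\xi\in(0,1/4)$, there are $T$ and $\eta_0$ such that, for every $\eta\ge\eta_0$, some instance with horizon $T$, two tokens and rewards in $\{0,1\}$ has*
$$
\mathcal J(\mu)=1-\xi,\qquad \mathcal J(\pi)\le2\delta+\xi,
$$
*where $\pi$ is the unique converged update (3).*

The proof is in Appendix B.4. The theorem covers both the trace analyzed in [1] and the clipped trace implemented there. On the same instances, the local weight and every geometric trace retain success probability at least $1-\xi$.

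The two cases fail for different reasons. A clipped trace need not have conditional mean one, so it rescales the advantages of some branches. An unclipped window can contain a sacrifice while omitting its payoff, as in Section 3.2. Either error can be repeated along a response.

## 5 Conclusion

A weighting rule preserves policy improvement exactly when it is a prefix-wise rescaling of the gradient of a switched trace. This leaves complete freedom in the use of past ratios and prescribes how future ratios may enter.

The results concern population updates with a response-level baseline. They are worst-case statements and do not contradict the empirical gains in [1]. The necessity proof uses rare tokens with ratios far from one, which total-variation and KL trust regions permit. We do not classify rules under a hard two-sided ratio constraint, or weights that vanish, are discontinuous, or depend on the reward.

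## Appendix A. Related Works

**Likelihood-ratio corrections in RLVR.** Existing improvement guarantees address particular surrogates: local [4], windowed [1], or prefix-corrected [20]. At a single token, [21] shows that clipping conflicts with invariance under reward shifts. Step 3 of our proof concerns the same invariance along a whole response. We know of no earlier classification of general weights on the ratio sequence.

**Multi-step policy improvement.** Tabular improvement without correction of the state distribution appears in [10]. The geometric trace is a critic-free estimator of the operator behind the $\kappa$-greedy policies of Efroni et al. [11]. They later showed that mixing a policy with a multi-step greedy policy can lower its value [12]. Their lookahead, like that of [13], follows a greedy policy. In Theorem 3, the lookahead follows the very policy that is deployed. Corollary 2 parallels Strotz's characterization of time-consistent discounting [18].

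**Connection with Retrace and DoMo-AC.** The condition $0\le c\le\rho$ comes from Retrace [14], where it suffices for contraction of an evaluation operator. DoMo-AC [15] differentiates such an operator to improve the policy. Rule (8) applies that idea with sampled rewards in place of a critic. Our main contribution is the converse, which derives this form from policy improvement alone. For evaluation, coefficients may depend on the whole history [16]. Theorem 1 shows that, for improvement, this dependence must stay within fully corrected blocks. The closed-loop argument in Step 4 is inspired by Carathéodory's derivation of entropy from inaccessibility [19].

## Appendix B. Detailed Proofs

**Lemma B.1.** *Let $f:(0,\infty)\to\mathbb R$. Suppose that, for each $x>0$ and all sufficiently small $\epsilon>0$,*
$$
\epsilon f(x)+(1-\epsilon)f(\bar x)=f(1),\qquad \bar x=\frac{1-\epsilon x}{1-\epsilon}.
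$$
*Then $f$ is affine.*

*Proof.* Put $S(x)=(f(x)-f(1))/(x-1)$ for $x\ne1$. The hypothesis says that $S(x)=S(\bar x)$. As $\epsilon\downarrow0$, the point $\bar x$ sweeps a one-sided neighborhood of $1$, on the side opposite to $x$. Hence $S$ is constant on each side of $1$, and the two constants agree. ∎

### B.1 Proof of Theorem 1

Statement 1 trivially implies statement 2. Step 1 proves that statement 3 implies statement 1 and (6). Steps 2–6 prove that statement 2 implies statement 3.

**Step 1: Switched traces are sound.** For a prefix $s$ at the start of block $i$, let
$$
G_i(s)=\mathbb E_\mu[A(\Gamma_i-1)\mid s],\qquad G_{L+1}=0.
$$
All $G_i$ vanish at $\pi=\mu$. Since $c_i$ depends only on block $i$ and $\Gamma_{i+1}$ only on later blocks, the chain rule and (5) give
$$
\dot G_i(s)=\mathbb E_\mu\Big[\sum_{t\in B_i}\frac{\langle\dot\pi(\cdot|s_t),Q^\pi(s_t,\cdot)\rangle}{m_t}+c_i\,\dot G_{i+1}\ \Big|\ s\Big].
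$$
By backward induction, every $G_i$ is nondecreasing along an ascent path, and hence nonnegative.

Put $\bar W_i=W_i\cdots W_L$ and $\bar W_{L+1}=1$. From (4),
$$
\bar W_i-\Gamma_i=W_i(\bar W_{i+1}-\Gamma_{i+1})+(W_i-c_i)(\Gamma_{i+1}-1).
$$
Unroll this recursion, multiply by $A$, and take expectations:
$$
\mathcal J(\pi)-\mathcal J(\mu)=G_1+\sum_{i<L}\mathbb E_\mu\big[W_1\cdots W_{i-1}(W_i-c_i)\,G_{i+1}\big]\ \ge\ G_1 .
$$
Since $\mathbb E_\mu A=0$, we have $G_1=\mathcal L(\pi)$. This proves (6).

**Step 2: Spine instances.** From now on, assume statement 2. We use three tokens $\circ,+,-$. A larger vocabulary is handled by splitting one token into identical copies.

The *spine* consists of the prefixes $s^j=\circ^{\,j-1}$. Off the spine, $\pi=\mu$. On it,
$$
\mu(\circ|s^j)=\epsilon_j,\qquad \mu(\pm|s^j)=\tfrac{1-\epsilon_j}2,
$$
$$
\pi(\circ|s^j)=\epsilon_jr_j,\qquad \pi(\pm|s^j)=\tfrac{1-\epsilon_jr_j}2\pm\sigma_j .
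$$
A response that first leaves the spine at position $j$, through $\pm$, has reward $\frac12+v_j\pm h_j$. The response $\circ^T$ has reward $\frac12+v_{T+1}$. Our parameters will always give $\mathcal J(\mu)=\frac12$.

Say that $w_j$ is in *normal form* if
$$
w_j=m_j(\rho_{<j})\Big[1+\sum_{k>j}\gamma_{j,k}(\rho_{<k})(\rho_k-1)\Big] \tag{9}
$$
for continuous functions $m_j>0$ and $\gamma_{j,k}$.

Suppose that (9) holds and that, from position $j$ onward, the parameters have common values $\epsilon,v,h$. Then $\mathbb E_\mu[A(\rho_k-1)\mid s^k]=2h\sigma_k$ for $k\geq j$. Consequently,
$$
Q^\pi(s^j,\pm)=m_j(v\pm h),\qquad Q^\pi(s^j,\circ)=m_j\Big(v+2h\sum_{k>j}\epsilon^{k-j-1}\gamma_{j,k}\sigma_k\Big),
$$
and so
$$
\langle\dot\pi,Q^\pi\rangle(s^j)=2h\,m_j\Big[\dot\sigma_j+\dot r_j\sum_{k>j}\epsilon^{k-j}\gamma_{j,k}(r_{<k})\,\sigma_k\Big]. \tag{10}
$$

**Step 3: Every weight is in normal form.** We use backward induction. Suppose that (9) holds for all $j>t$. Fix past ratios $p=(p_1,\dots,p_{t-1})$, and rescale $w_t$ so that $w_t(p,1,\dots,1)=1$.

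Fix an open box $\mathcal K\ni\mathbf 1$ with compact closure in $(0,\infty)^{T-t+1}$. Let $\epsilon$ be sufficiently small in terms of $p$, $\mathcal K$ and $\delta$. For $r=(r_t,\dots,r_T)\in\mathcal K$, define
$$
M(r)=\mathbb E_\mu[w_t\mid y_{\le t}=\circ^{\,t}],
$$
computed with past ratios $p$, and with $\epsilon_j=\epsilon$ and $\sigma_j=0$ for $j>t$. We claim that $M\equiv1$.

Suppose not. Then some piecewise linear path in $\mathcal K$, starting at $\mathbf 1$ and of unit duration, has
$$
I=\int(1-M)\,dr_t\ne0 .
$$
Indeed, go to a point where $M\neq1$ and, if necessary, move $r_t$ slightly further. Choose $\theta\in\{\pm\frac14\}$ with $\theta I<0$, and put $\zeta=|\theta I|/2$. For small $q>0$, use the following parameters.

| Position | $\epsilon_j$ | $v_j$ | $h_j$ |
|---|---|---|---|
| $j<t$ | $\epsilon$ | $0$ | $q^2$ |
| $j=t$ | $q$ | $-q\theta/(1-q)$ | $1/4$ |
| $j>t$ | $\epsilon$ | $\theta$ | $q^2$ |

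Then $\mathbb E_\mu[A\mid s^j]=0$ for $j\le t$. We construct a path in two phases.

First, for $j=1,\dots,t-1$ in order, move $r_j$ linearly from $1$ to $p_j$ in unit time, with $\dot\sigma_j=\epsilon(1+|\dot r_j|)$. All later ratios still equal one, so $Q^\pi(s^j,\circ)=0$. Moreover, $Q^\pi(s^j,+)>0>Q^\pi(s^j,-)$ and $\dot\pi(+|s^j)>0>\dot\pi(-|s^j)$. These moves are therefore strict.

Second, let $(r_t,\dots,r_T)$ follow the chosen path. For $j>t$, define $\sigma_j$ by setting the bracket in (10) equal to $q^2$. This linear system gives strict moves with $\sigma_j=O(q^2)$. At position $t$, set
$$
\dot\sigma_t=2q\,(\zeta-\theta M\dot r_t).
$$
As $q\to0$, continuity gives $Q^\pi(s^t,\circ)=\theta M+o(1)$ and $Q^\pi(s^t,\pm)=\pm\frac14+o(1)$, uniformly along the path. All velocities at $s^t$ are $O(q)$, so
$$
\langle\dot\pi,Q^\pi\rangle(s^t)=q\theta M\dot r_t+\tfrac12\dot\sigma_t+o(q)=q\zeta+o(q)>0 .
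$$
At the end of the path,
$$
\mathbb E_\pi[A\mid s^t]=q\theta(r_t-1)+\tfrac12\sigma_t+o(q)=q(\theta I+\zeta)+o(q)=-q\zeta+o(q).
$$
The probability of reaching $s^t$ is positive and independent of $q$, and earlier exits contribute $O(q^2)$. Thus $\mathcal J(\pi)<\mathcal J(\mu)$ for small $q$. The path stays within $O(\epsilon)+O(q)$ of $\mu$ in both divergences. This contradicts statement 2 and proves the claim.

Taking $r_j=1$ for $j>t$ now gives $w_t(p,r_t,1,\dots,1)=1$. Next fix $k>t$, set all ratios after $k$ to one, and compare $M$ at $r_k=x$ and at $r_k=1$. Responses that leave before $k$ contribute equally to both. Hence
$$
x\longmapsto w_t(p,r_t,\dots,r_{k-1},x,1,\dots,1)
$$
satisfies the hypothesis of Lemma B.1, because $\mathcal K$ was arbitrary. It is therefore affine. Telescoping over $k$ and undoing the rescaling gives (9). The coefficients are continuous, being differences and quotients of values of $w_t$.

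We also record a consequence of positivity. Let $F_k>0$ be the bracket in (9) for $w_t$, with the sum stopped at $k$. The quantity $F_{k-1}+\gamma_{t,k}(\rho_k-1)$ is positive for every $\rho_k>0$. Thus $0\le\gamma_{t,k}\le F_{k-1}$ and $F_k\le F_{k-1}\max\{1,\rho_k\}$. It follows that
$$
0\le\gamma_{t,k}\le\prod_{t<j<k}\max\{1,\rho_j\}. \tag{11}
$$

**Step 4: Conserved quantities.** Take the spine instance with $\epsilon_j=\epsilon$, $v_j=0$ and $h_j=\frac12$, and write $\sigma_j=\epsilon^{T+1-j}x_j$. By (10), the ascent condition becomes
$$
\dot x_j+\dot r_j\sum_{k>j}\gamma_{j,k}(r_{<k})\,x_k\ge0,\qquad j=1,\dots,T. \tag{12}
$$
The improvement is
$$
\mathcal J(\pi)-\mathcal J(\mu)=\epsilon^T\,\ell(r)\cdot x,\qquad \ell_k(r)=r_1\cdots r_{k-1}.
$$

Every path that starts at $(r,x)=(\mathbf 1,0)$ and satisfies (12) has
$$
\ell(r)\cdot x\ge0. \tag{13}
$$
Otherwise, keep the path of $r$ and perturb $x$ so that each left side of (12) increases by a small constant. The system is linear in $x$, so $\ell\cdot x$ remains negative at the endpoint. For small $\epsilon$, this is a strict ascent path inside the trust region, contradicting statement 2.

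For a path $\omega$ in ratio space, imposing equality in (12) transports $x$ by a matrix $P_\omega$. This matrix is upper triangular with unit diagonal, and reversing $\omega$ inverts it. We may move to the start of $\omega$ with $x=0$, raise any one coordinate of $x$ to one, and then follow $\omega$. If $\omega$ ends at $r^0$, then (13) gives
$$
\ell(r^0)P_\omega\ge0\quad\text{entrywise}.
$$

Now let $\omega$ be a loop at $r^0$, and write $P_\omega=\mathrm{Id}+E$ and $\ell=\ell(r^0)$. Suppose $\ell E\ne0$, and let $k$ index its first nonzero entry. Since $E$ is strictly upper triangular, $(\ell E^i)_k=0$ for $i\ge2$. Hence
$$
(\ell P_\omega^{\,n})_k=\ell_k+n(\ell E)_k\qquad\text{for all }n\in\mathbb Z .
$$
This is negative for some $n$, which is impossible because $P_\omega^n$ also comes from a loop at $r^0$. Therefore $\ell P_\omega=\ell$ for every such loop.

It follows that $\Lambda(r)=\ell(r^0)P_\omega$ does not depend on the choice of the path $\omega$ from $r$ to $r^0$. The quantity $\Lambda(r)\cdot x$ is conserved under equality in (12). Differentiating along coordinate lines gives
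$$
\partial_j\Lambda_k=\Lambda_j\,\gamma_{j,k}\quad(j<k),\qquad \partial_j\Lambda_k=0\quad(j\ge k). \tag{14}
$$
Call any solution of (14) a *first integral*. We have shown that, for each $r^0$, some first integral equals $\ell(r^0)$ at $r^0$.

The same argument applies to the positions $t,\dots,T$, with $r_{<t}$ frozen and $x_{<t}=0$. It gives a solution of (14) for indices $j,k\ge t$, with $\Lambda_t=1$ and $\Lambda_k(r^0)=r_t^0\cdots r^0_{k-1}$.

**Step 5: Factorization.** Set $C_{t,t}=1$ and $C_{t,k}=0$ for $k<t$. For $k>t$, define
$$
C_{t,k}(r)=\int_0^{r_t}\gamma_{t,k}(r_{<t},u,r_{t+1},\dots,r_{k-1})\,du .
$$
These functions are finite, nonnegative and continuous by (11).

With $x=0$, move to the point obtained from $r$ by replacing $r_t$ with a small $u$. Raise $x_k$ to one, and then return the $t$-th ratio to $r_t$, with equality in (12). Only $x_t$ changes during the last move, and it ends at $-\int_u^{r_t}\gamma_{t,k}$. Applying (13) and letting $u\to0$ gives
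$$
0\le C_{t,k}\le r_t\cdots r_{k-1}. \tag{15}
$$

Next let $k\ge t+2$, and obtain $r^0$ from $r$ by replacing both $r_t$ and $r_{t+1}$ with $u$. Take the solution $\Lambda$ on positions $t,\dots,T$ from Step 4. At $r^0$, it has $\Lambda_{t+1}=u$ and $\Lambda_k=O(u)$. We compute $\Lambda_k(r)$ from (14) in two ways.

- Restore $r_{t+1}$ first. By (11), $\Lambda_k$ remains $O(u)$. Restoring $r_t$ then gives $\Lambda_k(r)=C_{t,k}+O(u)$.
- Restore $r_t$ first. Now $\Lambda_{t+1}=C_{t,t+1}+O(u)$, while $\Lambda_k$ remains $O(u)$ by (15). Restoring $r_{t+1}$ then gives $\Lambda_k(r)=C_{t,t+1}C_{t+1,k}+O(u)$.

Let $u\to0$, and put $g_t=C_{t,t+1}$, which is a function of $r_1,\dots,r_t$. We obtain $C_{t,k}=g_t\cdots g_{k-1}$. Define
$$
Z_t=\sum_{k\ge t}C_{t,k}(\rho)\,(\rho_k-1),\qquad Z_{T+1}=0.
$$
Since $\partial_tC_{t,k}=\gamma_{t,k}$ for $k>t$, the normal form (9) becomes
$$
Z_t=\rho_t-1+g_tZ_{t+1},\qquad w_t=m_t\,\frac{\partial Z_t}{\partial\rho_t}, \tag{16}
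$$
where we set $g_T=0$.

**Step 6: Blocks.** Let $\mathcal B$ be the set of positions $t$ for which the vector $C_t=(C_{t,k})_k$ does not depend on $r_{<t}$. It contains $1$. For $t\le j<k$, we have $C_{t,k}=C_{t,j}C_{j,k}$, and $C_{t,j}$ does not depend on $r_j$. Thus $C_t$ satisfies (14) in every direction $j\ge t$, and it is a first integral when $t\in\mathcal B$.

These vectors span all first integrals. To see this, let $\Lambda$ be a nonzero first integral, and let $t$ be the first index with $\Lambda_t\not\equiv0$. By (14), $\Lambda$ does not depend on $r_{<t}$, and $\Lambda_t$ is a nonzero constant. Hence $\gamma_{t,k}=\partial_t\Lambda_k/\Lambda_t$ does not depend on $r_{<t}$, so $t\in\mathcal B$. Subtract $\Lambda_tC_t$ and repeat.

On the other hand, telescoping the products gives
$$
\ell(r)=C_1(r)+\sum_{t<T}r_1\cdots r_{t-1}\,(r_t-g_t)\,C_{t+1}(r).
$$
At each $r$, the vectors $C_1(r),\dots,C_T(r)$ form a basis, and $\ell(r)$ is the value of a first integral. Therefore $g_t\equiv r_t$ whenever $t<T$ and $t+1\notin\mathcal B$.

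Write $\mathcal B=\{t_1<\dots<t_L\}$, and start a block at each $t_i$. Put
$$
c_i=C_{t_i,t_{i+1}}\ \ (i<L),\qquad c_L=0,\qquad \Gamma_i=1+Z_{t_i}.
$$
Each $c_i$ depends only on the ratios in block $i$. It is $C^1$ by (14), and it lies in $[0,W_i]$ by (15). Recursion (16) now gives (4).

Finally, for $t\in B_i$ we have $\Gamma_i=\rho_{t_i}\cdots\rho_{t-1}(1+Z_t)$. Absorbing this product of past ratios into $m_t$ turns (16) into (5). ∎

### B.2 Proofs of the Corollaries

**Corollary 1.** If the rule is sound, (9) and the growth assumption force $\gamma_{t,t+1}=0$. Hence $g_t=0$, and (16) gives $w_t=m_t(\rho_{<t})$. The converse is (5) with one-token blocks and $c_i=0$. ∎

**Corollary 2.** For a sound forward trace, (9) gives $m_t=1$ and shows that $\gamma_{t,t+1}$ is a constant $\lambda_t$. By (11), $\lambda_t\in[0,1]$. Thus $g_t=\lambda_t\rho_t$, and (16) yields
$$
w_t=1+\lambda_tZ_{t+1},\qquad 1+Z_{t+1}=\rho_{t+1}w_{t+1}.
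$$
This is (7). The converse is (5) with one-token blocks and $c_t=\lambda_t\rho_t$.

An $N$-step trace with $N\ge2$ would have every $\lambda_t=1$. By (7), it would be the full trace, so $N=T$. ∎

**Corollary 3.** The exact gradient has the property, because the summed condition then says $\dot{\mathcal J}\ge0$.

Conversely, a rule with the property is sound, so (9) holds. Normalize $m_1=1$. On the instance of Step 4, the summed condition is the sum of the inequalities (12) with weights $m_j$. Starting from $x=0$ at any fixed $r$, we see that $m\cdot x\ge0$ implies $\ell\cdot x\ge0$. Hence $m=\ell$.

For $t<k$, move linearly to the point with $x_k=1$, $x_1=-\ell_k$ and all other coordinates zero. There $\ell\cdot x=0$. Now vary $r_t$, adjusting $x_1$ to keep equality in the summed condition. Then
$$
\frac{d(\ell\cdot x)}{dr_t}=\ell_t\,(r_{t+1}\cdots r_{k-1}-\gamma_{t,k}).
$$
Both directions of motion are allowed, so this derivative vanishes. Substituting into (9) gives $w_t=\prod_{j\ne t}\rho_j$. ∎

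### B.3 Proof of Theorem 2

**(a)** Unrolling (8) gives
$$
\Gamma_{t+1}-1=\sum_{k>t}c(\rho_{t+1})\cdots c(\rho_{k-1})\,(\rho_k-1).
$$
The summands are martingale differences under $\mu$. Given $s_{t+1}$, the $k$-th has second moment at most $\kappa^{k-t-1}\chi$. Summing proves the bound.

**(b)** Define
$$
U(s_{t+1})=\mathbb E_\mu[Rw_t\mid s_{t+1}],\qquad H(s)=\sum_a\pi(a|s)\,U(sa).
$$
The trace has conditional mean one, so $Q^\pi(s,a)=U(sa)-\mathcal J(\mu)$. At complete responses, $U=R$. At other nonempty prefixes, (7) gives $U=(1-\lambda)V^\mu+\lambda H$.

Since $\mu$ is feasible in (3), we have $H(s)\ge\sum_a\mu(a|s)U(sa)$. Backward induction then shows that $U$ and $H$ both lie between $V^\mu$ and $V^\pi$. In particular, $\mathcal J(\pi)\ge\mathcal J(\mu)$.

For the rate, we adapt the telescoping argument of [17]. When $\delta=1$, we have $\pi(a|s)\propto\mu(a|s)e^{\eta U(sa)}$. Hence, at each prefix,
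$$
\eta\langle\pi^\star-\pi,U\rangle=D_{\rm KL}(\pi^\star\|\mu)-D_{\rm KL}(\pi^\star\|\pi)-D_{\rm KL}(\pi\|\mu).
$$
Telescoping along a response drawn from $\pi^\star$ gives
$$
\mathcal J(\pi^\star)-H(s_1)=\mathbb E_{\pi^\star}\Big[\sum_{t=1}^T\langle\pi^\star-\pi,U\rangle(s_t)+\sum_{t=2}^T(H-U)(s_t)\Big].
$$
We have $H(s_1)\le\mathcal J(\pi)$ and $H-U\le(1-\lambda)(V^\pi-V^\mu)$. Taking $(\mu,\pi)=(\pi_k,\pi_{k+1})$ and using the chain rule for KL divergence, we obtain
$$
\mathcal J(\pi^\star)-\mathcal J(\pi_{k+1})\le\frac{D_{\rm KL}(\pi^\star\|\pi_k)-D_{\rm KL}(\pi^\star\|\pi_{k+1})}{\eta}+(1-\lambda)\sum_{t=2}^T\mathbb E_{\pi^\star}\big[(V^{\pi_{k+1}}-V^{\pi_k})(s_t)\big].
$$
Both terms telescope over $k<K$. The claim follows because values lie in $[0,1]$ and $\mathcal J(\pi_k)$ is nondecreasing.

**(c)** At a prefix $s$, let $\psi(z)=\log\sum_a\mu(a|s)e^{zU(sa)}$. Since $U\in[0,1]$, we have $\psi''\le\frac14$. Therefore
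$$
\log\mathbb E_\mu[\rho^2\mid s]=\psi(2\eta)-2\psi(\eta)\le\eta^2/4 .
$$
Part (a) applies with $\chi=\lambda^{-1}-1$ and $\kappa=\lambda$, and bounds the variance by $\lambda\le1$. Finally, substitute $1-\lambda\le\eta^2/4$ and the stated $\eta$ into (b). The resulting constant is $2^{-1/3}+2^{-4/3}<1.2$. ∎

### B.4 Proof of Theorem 3

Put $b=1-\xi$ and $\beta=\xi^2/(8-2\xi)$. We build a binary tree whose nodes carry values in $(0,1)$ that form a $\mu$-martingale starting at $b$. At the last position, $\mu$ emits token $1$ with probability equal to the current value, and $R=y_T$. The assigned values are then $V^\mu$, and $\mathcal J(\mu)=b$.

A *padding position* is one at which both tokens lead to identical subtrees. There, (3) gives $\pi=\mu$. We follow each exit of each piece below by $N-1$ padding positions, so that no trace reaches into a later piece. Further padding makes all branches equally long.

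**Step 1: A misvalued subtree.** Let $v\in[\xi/8,\,b-\beta/2]$. We construct a subtree of value $v$ whose score at its parent differs from $v-b$ by at least some $\Delta>0$, for all large $\eta$. The depth, the margin $\Delta$ and the sign of the error will not depend on $v$ or $\eta$.

*Bounded $F$.* Let $k$ be minimal such that $F_k(u)=F(u,1,\dots,1)$ is nonconstant on $(0,\infty)^k$. For some $u'\in(0,\infty)^{k-1}$, the function $x\mapsto F_k(u',x)$ is bounded and nonconstant, and hence not affine. By Lemma B.1, there is a pair of two-token distributions, at total variation less than $\delta$, for which $\mathbb E_\mu F_k(u',\rho)\ne1$.

Place this pair at the end of a path of rare tokens with ratios $u'$, keeping each total variation below $\delta$. Use ratio one at all nodes off this path. This defines a depth-$k$ tree with a policy $\pi^\circ$ and ratios $\rho^\circ$. A response that leaves the path early has last ratio one, so $F_k=1$ on it by minimality. Hence $M:=\mathbb E_\mu F_k\ne1$.

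At each node of this tree, give token $a$ the value increment
$$
\eta^{-1}\big(\log\rho^\circ(a)-\mathbb E_\mu\log\rho^\circ\big).
$$
By minimality of $k$, all weights inside the tree equal one. Thus (3) returns exactly $\pi^\circ$, and the parent's score for the subtree is $M(v-b)+O(1/\eta)$. Since $v-b\le-\beta/2$, we may take $\Delta=|M-1|\beta/4$.

*Product $F$.* Put $h=\xi/16$ and $z=\delta h/2$. Begin with $N-2$ padding positions. Next comes a uniform choice between an exit of value $v+z$ and a gamble of value $v-z$. The gamble is a uniform choice between exits of values $v-z\pm h$.

For large $\eta$, the gamble shifts mass $\delta$ to its better exit. The preceding choice therefore values it at $v-z+2\delta h=v+3z$, and shifts mass $\delta$ toward it. The parent's window contains this choice but not the gamble. Its score for the subtree is $v-b-2\delta z$, so we may take $\Delta=\delta^2h$.

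**Step 2: A trap.** Put $q=\delta/2$ and $d=q\min\{\Delta,\beta\}/2$. At a node of value $v\in[\xi/4,\,b-\beta]$, create two children:

- a common token, with probability $1-q$ and value $v-d$;
- a rare token, with probability $q$ and value $v+d(1-q)/q$.

Both values lie in the range of Step 1, and the rare token is better by $d/q\le\Delta/2$. If the subtree of Step 1 is undervalued, place it below the rare token. If it is overvalued, place it below the common token. The other token is an exit.

In either case, the common token's score exceeds the rare token's by at least $\Delta/2$. The unconstrained maximizer in (3) only lowers the rare token's probability, so it lies within $q<\delta$ of $\mu$ and is feasible. Thus $\pi$ takes the rare token with probability at most $e^{-\eta\Delta/2}$. Every exit below the common token has value $v-d+O(1/\eta)$.

**Step 3: Repetition.** At the root, use a token of probability $\xi/4$ and value $b+\xi/2$. The other token then has value $b-\beta$. Pad after both.

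Below the second token, attach a trap. Continue attaching traps at the exits below common tokens until the value is at most $\xi/4$. For large $\eta$, each branch contains at most $2/d$ traps. The horizon can therefore be fixed independently of $\eta$.

Under $\pi$, the first root token has probability at most $\xi/4+\delta$. The probability of taking a rare token in some trap is at most $(2/d)e^{-\eta\Delta/2}$. In all other cases, the last token succeeds with probability at most $\xi/4+\delta$. Hence
$$
\mathcal J(\pi)\le2\delta+\frac\xi2+\frac2d\,e^{-\eta\Delta/2}\le2\delta+\xi
$$
for all sufficiently large $\eta$. ∎
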